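# SHARP ITERATION EXPONENTS FOR THE GLOBALIZED NEWTON METHOD FOR SMOOTH NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fischer, Izmailov, and Solodov proved that accumulation points of a linesearch Newton method with a gradient safeguard are stationary for the squared residual. We make this theorem quantitative, without regularity, error bound, or definability assumptions. Let the mapping be of class $C^{m+1}$, $m\ge1$. Let $c\ge1$ bound the nullity of the Hessian of the squared residual at its stationary points in a compact set; the number of variables is always such a bound. From points of this set, any run makes $O(\varepsilon^{-(1+2\tau)})$ Newton steps with residual above $\varepsilon$, where $\tau$ is the exponent in the test on the size of the Newton direction. It makes $O(\varepsilon^{-\kappa})$ gradient steps with gradient norm above $\varepsilon$, where $\kappa=\min\{2,\,1+(c-1)/m\}$. Neither exponent can be lowered. Limiting the Newton backtracking removes the first term, and the resulting bound is better than the classical $O(\varepsilon^{-2})$ whenever $c\le m$.

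**Key words:** Nonlinear equation; Newton method; linesearch; singular solution; global convergence; iteration complexity; quantitative Sard theorem.

**AMS subject classifications:** 65H10, 65H20, 65Y20.

## 1 Introduction

This paper concerns the global behavior of linesearch Newton methods for the equation

$$\Phi(u)=0, \tag{1.1}$$

with a smooth mapping $\Phi:\mathbb R^p\to\mathbb R^p$. Solutions are allowed to be singular and nonisolated. A Newton direction at an iterate $u^k$ is a solution of

$$\Phi(u^k)+\Phi'(u^k)v=0, \tag{1.2}$$

and progress is measured by

$$\varphi(u)=\tfrac12\|\Phi(u)\|^2,\qquad \varphi'(u)=(\Phi'(u))^T\Phi(u).$$

Fischer, Izmailov, and Solodov [7] study an algorithm that takes a damped Newton step when the direction exists and has length at most $\max\{C,\|\Phi(u^k)\|^{-\tau}\}$, and a gradient step for $\varphi$ otherwise. Their main result [7, Theorem 3.1] has two assertions. Accumulation points are stationary for $\varphi$, and the residual tends to zero if Newton steps are taken along a convergent subsequence. Neither assertion comes with a rate. The rates known for Newton-type methods near singular solutions, as in [8, 9, 11, 13], are local and need structural assumptions such as 2-regularity or corank one.

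The usual global estimate is that $O(\varepsilon^{-2})$ iterations produce a point with $\|\varphi'(u^k)\|\le\varepsilon$. See [1, 16] for Levenberg–Marquardt methods, and [20] for recent upper and lower bounds for methods of Gauss–Newton type. With derivatives of order $q$, the exponent becomes $1+1/q$ [2, 14]. These exponents are tight in their settings, but the examples have unbounded iterates [6] or a dimension that grows as $\varepsilon\to0$ [5]. At the other extreme, Josz [12] obtained the rate $o(1/k)$ for the smallest gradient norm in the gradient method, for functions definable in o-minimal structures. We treat the case in between: a fixed smooth mapping on a compact set.

Let $\Phi$ be of class $C^{m+1}$, $m\ge1$, and let $c\ge 1$ bound $\dim\ker\varphi''$ at the stationary points in a compact set $K$. At a solution, this dimension is the corank of $\Phi'$. Put

$$\kappa=\min\left\{2,\ 1+\frac{c-1}{m}\right\}. \tag{1.3}$$

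We prove that the algorithm of [7], without any modification, has

$$O\big(\varepsilon^{-(1+2\tau)}+\varepsilon^{-\kappa}\big)$$

iterates in $K$ with $\|\varphi'(u^k)\|>\varepsilon$, uniformly over all starting points. The first term counts Newton steps and the second counts gradient steps. Both exponents are sharp. For the value $\tau=2$ used in the experiments of [7], the first exponent equals $5$.

A lower limit on the Newton stepsize removes the first term. For bounded runs and infinitely differentiable $\Phi$, every exponent greater than $1$ is then valid. With safeguard steps of order $q\le m$, under their usual Lipschitz assumption, we obtain the exponent $1/q+\kappa-1$. This is below $1+1/q$ whenever $c\le m$.

The upper bounds rest on Yomdin's quantitative Sard theory [18, 19]. Lemma 3.1 below is his argument, with the dimension replaced by $c$. The lower bound for gradient steps combines the geometry of Whitney's example [17] with the idea, used in [6], of interpolating a prescribed sequence of iterates. The lower bound for Newton steps exploits the stalling near singular Jacobians studied in [4]. We are not aware of earlier iteration bounds obtained from Yomdin's theory, or of examples matching them.

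Our constants depend on $\Phi$, $K$, $p$, and $m$, so they are not dimension-free. As in [7], the iterates may approach a stationary point that is not a solution. The lower bounds concern the algorithms considered here, with starting points depending on $\varepsilon$. In very low dimensions, methods that partition the space can be faster [3, 10].

Section 2 recalls the algorithm and the results we use. The upper bounds are proved in Section 3, and the lower bounds in Section 4.

## 2 Preliminaries

We use the Euclidean inner product and norm, and the induced norms for derivatives. The following is Algorithm 3.1 of [7].

**Algorithm 2.1** Fix $C>0$, $\tau>0$, $\sigma,\theta\in(0,1)$, and $u^0\in\mathbb R^p$. For $k=0,1,\dots$, do the following.

1. Terminate if $\Phi(u^k)=0$.
2. Try to solve (1.2). Pass to Step 4 unless a solution $v^k$ is found and
$$\|v^k\|\le\max\{C,\|\Phi(u^k)\|^{-\tau}\}. \tag{2.1}$$
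3. *(Newton iteration.)* Let $\alpha_k$ be the first of the numbers $\alpha=1,\theta,\theta^2,\dots$ for which
$$\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|. \tag{2.2}$$
Put $u^{k+1}=u^k+\alpha_kv^k$ and begin the next iteration.
4. *(Gradient iteration.)* Terminate if $\varphi'(u^k)=0$. Otherwise, let $\alpha_k$ be the first of the same numbers for which
$$\varphi(u^k-\alpha\varphi'(u^k))\le\varphi(u^k)-\sigma\alpha\|\varphi'(u^k)\|^2, \tag{2.3}$$
and put $u^{k+1}=u^k-\alpha_k\varphi'(u^k)$.

A *run* is any finite or infinite sequence generated in this way. The residual decreases along every run. The result to be strengthened is the following.

**Theorem 2.1** ([7, Theorem 3.1]) *Let $\Phi$ be continuously differentiable. A finite run ends at a stationary point of $\varphi$, and all accumulation points of an infinite run are stationary. If Newton iterations are performed along an infinite convergent subsequence, then $\Phi(u^k)\to0$.*

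We need two classical tools. The first is due to Yomdin [18]; see also [19, Chapter 1].

**Theorem 2.2** *There is a number $Y=Y(p,m)$ with the following property. If $P$ is a polynomial of degree at most $m$ on $\mathbb R^p$, $B$ is a ball of radius $h$, and $\delta>0$, then $\{P(u): u\in B,\ \|P'(u)\|\le\delta\}$ can be covered by $Y$ intervals of length $\delta h$.*

The second is a special case of Whitney's extension theorem [15, Chapter VI, Theorem 4].

**Theorem 2.3** *Let $E\subset\mathbb R^c$ be finite, and let $\psi:E\to\mathbb R$ satisfy $|\psi(x)|\le\Lambda$ and $|\psi(x)-\psi(y)|\le\Lambda\|x-y\|^{m+1}$ for $x,y\in E$. Then $\psi$ has a $C^m$ extension to $\mathbb R^c$ whose derivatives of orders $1,\dots,m$ vanish on $E$. Its derivatives of orders $0,\dots,m$, and the Lipschitz constant of the $m$-th derivative, are bounded by $W\Lambda$, where $W$ depends only on $c$ and $m$.*

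Our standing assumption for the rates is as follows.

**(A)** *The mapping $\Phi$ is of class $C^{m+1}$ for an integer $m\ge1$, the set $K\subset\mathbb R^p$ is compact, and $c\in\{1,\dots,p\}$ satisfies $\dim\ker\varphi''(u)\le c$ for all $u\in K$ with $\varphi'(u)=0$.*

The last condition always holds with $c=p$.

## 3 Nearly stationary values, iteration counts, and globalization

The classical estimate divides the whole range of $\varphi$ by the decrease guaranteed in one step. However, a step with small guaranteed decrease starts at a point with small gradient, and the values of a smooth function at such points fill only a small part of its range.

**Lemma 3.1** *Under (A), there is $\Gamma_1>0$ such that, for every $\delta\in(0,1]$, the set*

$$V(\delta)=\{\varphi(u): u\in K,\ \|\varphi'(u)\|\le\delta\}$$

*can be covered by at most $\Gamma_1\delta^{-c/m}$ intervals of length $\delta^{1+1/m}$.*

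**Proof.** Put $h=\delta^{1/m}$, so that $\delta\le h\le1$, and let $\Sigma=\{u\in K:\|\varphi'(u)\|\le\delta\}$. We first cover $\Sigma$ by $O(h^{-c})$ balls of radius $h$ centered in $K$.

Let $x\in K$ be stationary. Choose $p-c$ components of $\varphi'$ whose gradients at $x$ are linearly independent. Complete them by $c$ linear functions to a mapping $\Psi:\mathbb R^p\to\mathbb R^p$ with $\Psi'(x)$ nonsingular. On a small open ball $U_x$ around $x$, this mapping is bi-Lipschitz, and $\Psi(\Sigma\cap U_x)$ lies in the product of $[-\delta,\delta]^{p-c}$ and a fixed bounded subset of $\mathbb R^c$. As $\delta\le h$, the set $\Sigma\cap U_x$ splits into $O(h^{-c})$ pieces of diameter at most $h$.

Finitely many balls $U_x$ cover the stationary points in $K$, and $\|\varphi'\|$ is bounded away from zero on the rest of $K$. This gives the covering for small $\delta$. For $\delta$ bounded away from zero, a fixed number of balls covers all of $K$.

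On each of the covering balls, let $P$ be the Taylor polynomial of $\varphi$ of degree $m$ at the center. With a constant $M$ independent of the ball and of $\delta$, we have there

$$|\varphi-P|\le Mh^{m+1}=M\delta h,\qquad \|\varphi'-P'\|\le Mh^m=M\delta.$$

Hence $\|P'\|\le(1+M)\delta$ at the points of $\Sigma$ in this ball. By Theorem 2.2, the values of $\varphi$ at these points lie in $Y$ intervals of length $(1+3M)\delta h$. Subdividing these intervals and summing over the balls proves the claim. ∎

**Lemma 3.2** *Under (A), let $a>0$ and $\beta\ge1/m$. Let $\{I_k\}$ be a family of compact intervals with disjoint interiors, and let points $w^k\in K$ satisfy*

$$\varphi(w^k)\in I_k,\qquad \operatorname{length}(I_k)\ge a\|\varphi'(w^k)\|^{1+\beta}.$$

*Then, for $\varepsilon\in(0,1]$, at most $\Gamma_2\,\varepsilon^{-(\beta+\kappa-1)}$ indices satisfy $\|\varphi'(w^k)\|>\varepsilon$. The constant $\Gamma_2$ does not depend on $\varepsilon$, the intervals, or the points.*

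**Proof.** An interval of length $\ell$ meets at most $2+\ell/\lambda$ intervals that have disjoint interiors and length at least $\lambda$. Applied to $[0,\max_K\varphi]$, this gives the bound $O(\varepsilon^{-1-\beta})$. That settles the case $\kappa=2$. It also bounds the number of indices with $\|\varphi'(w^k)\|>1$ by a constant.

Now let $\delta\in(0,1]$. If $\delta/2<\|\varphi'(w^k)\|\le\delta$, then $I_k$ meets $V(\delta)$ and has length at least $a(\delta/2)^{1+\beta}$. By Lemma 3.1, the number of such indices is at most

$$\Gamma_1\delta^{-c/m}\left(2+\frac{2^{1+\beta}}{a}\,\delta^{1/m-\beta}\right)=O\big(\delta^{-\beta-(c-1)/m}\big),$$

where we used $\beta\ge1/m$. Sum this over those $\delta=1,\frac12,\frac14,\dots$ that exceed $\varepsilon$. ∎

For a compact set $K$, we define two quantities, each as a supremum over all runs of Algorithm 2.1 with the given parameters:

- $N_K(\varepsilon)$ is the supremum of the number of Newton iterations with $u^k\in K$ and $\|\Phi(u^k)\|>\varepsilon$.
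- $G_K(\varepsilon)$ is the supremum of the number of gradient iterations with $u^k\in K$ and $\|\varphi'(u^k)\|>\varepsilon$.

The runs need not start or stay in $K$. Our main result is the following.

**Theorem 3.1** *If $\Phi$ is continuously differentiable, then $N_K(\varepsilon)$ and $G_K(\varepsilon)$ are finite for every compact $K$ and every $\varepsilon>0$.*

*If (A) holds, then, as $\varepsilon\to0$,*

$$N_K(\varepsilon)=O\big(\varepsilon^{-(1+2\tau)}\big),\qquad G_K(\varepsilon)=O\big(\varepsilon^{-\kappa}\big), \tag{3.1}$$

*with $\kappa$ given by (1.3). Consequently, uniformly over all runs, the number of iterates $u^k\in K$ with $\|\varphi'(u^k)\|>\varepsilon$ is $O(\varepsilon^{-(1+2\tau)}+\varepsilon^{-\kappa})$.*

**Proof.** For $t\in[0,1]$, let $\omega(t)$ be the supremum of $\|\Phi'(u+s)-\Phi'(u)\|$ and $\|\varphi'(u+s)-\varphi'(u)\|$ over $u\in K$ and $\|s\|\le t$. Then $\omega(t)\to0$ as $t\to0$. Under (A), $\omega(t)\le Lt$ for some $L>0$.

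Consider first a Newton iteration at $u\in K$, with direction $v$ and $\|\Phi(u)\|>\delta$, where $\delta\in(0,1]$. By (2.1), $\|v\|\le D$ with $D=\max\{C,1\}\delta^{-\tau}$. For $0<\alpha\le1/D$, equation (1.2) gives

$$\|\Phi(u+\alpha v)\|\le(1-\alpha)\|\Phi(u)\|+\alpha D\,\omega(\alpha D).$$

Choose $\bar\alpha(\delta)\in(0,1/D]$ with $D\,\omega(\bar\alpha(\delta)D)\le(1-\sigma)\delta$. Then (2.2) holds for all $\alpha\le\bar\alpha(\delta)$. The accepted stepsize is therefore at least $\theta\bar\alpha(\delta)$, and the residual is multiplied by at most $1-\sigma\theta\bar\alpha(\delta)$. The residual is bounded on $K$ and never increases, so $N_K(\delta)<\infty$.

Under (A), we can take

$$\bar\alpha(\delta)=\min\left\{\frac1D,\ \frac{(1-\sigma)\delta}{LD^2}\right\},$$

which is at least a positive constant times $\delta^{1+2\tau}$. Thus the number of Newton iterations with $u^k\in K$ and $\delta<\|\Phi(u^k)\|\le2\delta$ is at most

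$$1+\frac{\ln2}{\sigma\theta\bar\alpha(\delta)}=O\big(\delta^{-(1+2\tau)}\big).$$

Summing over those $\delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ that do not exceed $1$, and adding $N_K(1)$, gives the first estimate in (3.1).

Consider next a gradient iteration at $u\in K$. Put $g=\varphi'(u)$ and $\bar g=1+\max_K\|\varphi'\|$. For $0<\alpha\le1/\bar g$,

$$\varphi(u-\alpha g)\le\varphi(u)-\alpha\|g\|^2+\alpha\|g\|\,\omega(\alpha\|g\|).$$

So (2.3) holds if also $\omega(\alpha\|g\|)\le(1-\sigma)\|g\|$. When $\|g\|>\varepsilon$, the accepted stepsize and the decrease of $\varphi$ are thus bounded below by positive numbers independent of $u$. This proves $G_K(\varepsilon)<\infty$.

Under (A), the accepted stepsize is at least $\theta\min\{1/\bar g,(1-\sigma)/L\}$. Hence there is $a>0$ such that

$$\varphi(u^k)-\varphi(u^{k+1})\ge a\|\varphi'(u^k)\|^2 \tag{3.2}$$

at all gradient iterations with $u^k\in K$. By monotonicity, the corresponding intervals $I_k=[\varphi(u^{k+1}),\varphi(u^k)]$ have disjoint interiors. Lemma 3.2, with $w^k=u^k$ and $\beta=1$, gives the second estimate in (3.1).

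Finally, let $L_1=1+\max_K\|\Phi'\|$. Since $\|\varphi'\|\le L_1\|\Phi\|$ on $K$, the number in the last assertion is at most $N_K(\varepsilon/L_1)+G_K(\varepsilon)$. ∎

Taking for $K$ a closed ball around an accumulation point, we recover the assertions of Theorem 2.1 about infinite runs from the first sentence of Theorem 3.1.

**Corollary 3.1** *Under (A), let an infinite run lie in $K$, and put $\nu=\max\{1+2\tau,\kappa\}$. Then*

$$\min_{j\le k}\|\varphi'(u^j)\|=O(k^{-1/\nu}),\qquad \sum_{k=0}^\infty\|\varphi'(u^k)\|^s<\infty\quad\text{for all } s>\nu.$$

*If $\Phi(u^k)\not\to0$, the same holds with $\nu=\kappa$.*

**Proof.** By Theorem 3.1, the $k$-th largest of the numbers $\|\varphi'(u^j)\|$ is $O(k^{-1/\nu})$, which gives both assertions. If $\Phi(u^k)\not\to0$, the residual is bounded away from zero, so only finitely many Newton iterations occur. ∎

**Remark 3.1** Suppose that $\Phi$ is of class $C^{m+1}$ and that a bounded infinite run satisfies $\Phi(u^k)\to0$. Let $K$ be the closure of the run. The stationary points in $K$ are the accumulation points, and at these points $\varphi''=(\Phi')^T\Phi'$. Thus $c\ge1$ only has to bound the corank of $\Phi'$ there. For corank one, $\kappa=1$ for every $C^2$ mapping, in any dimension.

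The term $\varepsilon^{-(1+2\tau)}$ comes from Newton steps with very small stepsizes. Discarding such steps is a familiar device. It also lets us benefit from safeguards of higher order.

**Algorithm 3.1** Fix in addition $\alpha_{\min}\in(0,1]$, and modify Algorithm 2.1 as follows.

1. If no trial value $\alpha\ge\alpha_{\min}$ satisfies (2.2), pass to Step 4.
2. At Step 4, the gradient step may be replaced by any *safeguard step* that does not increase $\varphi$.

Unit Newton steps accepted by Algorithm 2.1 are still accepted. So a sequence of such steps, on which the acceleration techniques of [7] rely, is left unchanged.

**Theorem 3.2** *Under (A), let a run of Algorithm 3.1 lie in $K$. Suppose that there are $a>0$, $\beta\ge1/m$, and $i\in\{0,1\}$ such that every safeguard step satisfies*

$$\varphi(u^k)-\varphi(u^{k+1})\ge a\|\varphi'(u^{k+i})\|^{1+\beta}. \tag{3.3}$$

*Then the number of iterates with $\|\varphi'(u^k)\|>\varepsilon$ is $O(\varepsilon^{-(\beta+\kappa-1)})$.*

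**Proof.** It suffices to count the iterations with $\|\varphi'(u^{k+i})\|>\varepsilon$, since this misses at most one iterate. At each of them,

$$\|\Phi(u^k)\|\ge\|\Phi(u^{k+i})\|>\varepsilon/L_1,$$

with $L_1$ as above. A Newton iteration multiplies the residual by at most $1-\sigma\alpha_{\min}$, so $O(\ln(1/\varepsilon))$ of these iterations are Newton iterations. The others are counted by Lemma 3.2, with $w^k=u^{k+i}$ and $I_k=[\varphi(u^{k+1}),\varphi(u^k)]$. ∎

**Remark 3.2** By (3.2), gradient steps satisfy (3.3) with $\beta=1$, and the bound is $O(\varepsilon^{-\kappa})$.

Now let $q\le m$, and let $\varphi^{(q)}$ be Lipschitz continuous on $\mathbb R^p$. In the spirit of [2, 14], let the step $s$ minimize the sum of $\Lambda\|s\|^{q+1}$ and the Taylor polynomial of $\varphi$ of degree $q$ at $u^k$. For a fixed, sufficiently large $\Lambda$, Taylor's formula shows that $\varphi$ decreases by at least $\Lambda\|s\|^{q+1}/2$ and that $\|\varphi'(u^k+s)\|=O(\|s\|^q)$. Thus (3.3) holds with $i=1$ and $\beta=1/q$. If $\Phi$ is also infinitely differentiable, every exponent greater than $1/q$ is valid. For cubic regularization, this replaces $3/2$ by any number greater than $1/2$.

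## 4 Lower bounds

In this section, the parameters $C$, $\tau$, $\sigma$, and $\theta$ are arbitrary but fixed. We begin with Newton iterations.

**Theorem 4.1** *There exist a $C^\infty$ mapping $\Phi:\mathbb R^3\to\mathbb R^3$, a compact set $K$, a number $a>0$, and positive numbers $\varepsilon_j\to0$ with the following property. For each $j$, some run of Algorithm 2.1 begins with at least $a\varepsilon_j^{-(1+2\tau)}$ Newton iterations, all at points of $K$ where $\|\Phi\|>\varepsilon_j$ and $\|\varphi'\|>\varepsilon_j$.*

**Proof.** Fix $\xi_-$ and $\xi_+$ with

$$\frac{\sigma}{1-\sigma}<\xi_-<\xi_+<\frac{1/\theta-1+\sigma}{1-\sigma}.$$

For large $j$, define positive numbers $w_j$, $y_j$, $z_j$ by

$$2(1+\xi_+)^\tau w_j^{1+2\tau}=\theta^j,\qquad 4y_j^2=\theta^jw_j,\qquad z_j=w_j-y_j^2.$$

Since $z_j\to0$, there is $\psi\in C^\infty(\mathbb R)$ with a simple zero at each $z_j$. Put

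$$\Phi(x,y,z)=(x,\ y^2+z,\ \psi(z)).$$

Consider $u=(x,\pm y_j,z_j)$ with $\xi=x^2/w_j^2\in[\xi_-,\xi_+]$. Then $\Phi(u)=(x,w_j,0)$, and the unique Newton direction is $v=(-x,\mp w_j/(2y_j),0)$. For large $j$,

$$\|v\|^2=x^2+\theta^{-j}w_j\le2\theta^{-j}w_j=\big((1+\xi_+)w_j^2\big)^{-\tau}\le\|\Phi(u)\|^{-2\tau},$$

so (2.1) holds. Write a trial stepsize as $\alpha=\lambda\theta^j\le1$. The second coordinate of $u+\alpha v$ is $\pm(1-2\lambda)y_j$, and

$$\Phi(u+\alpha v)=\big((1-\alpha)x,\ (1+\alpha(\lambda-1))w_j,\ 0\big).$$

After squaring and rearranging, (2.2) becomes

$$\xi\ge\frac{\lambda-1+\sigma}{1-\sigma}\left(1+\frac{\alpha\lambda}{2-(1+\sigma)\alpha}\right).$$

This fails for every $\lambda\ge1/\theta$, and it holds for $\lambda=1$ when $j$ is large. The linesearch therefore returns $\theta^j$, and the next iterate is $((1-\theta^j)x,\mp y_j,z_j)$.

Start with $\xi=\xi_+$. Each iteration multiplies $\xi$ by $(1-\theta^j)^2\ge\exp(-4\theta^j)$. So the pattern lasts for at least $\ln(\xi_+/\xi_-)/(4\theta^j)$ iterations, all in the unit ball when $j$ is large. At these iterates, the first components of $\Phi$ and $\varphi'$ both equal $x$, and $|x|>\varepsilon_j$ for $\varepsilon_j=\sqrt{\xi_-}\,w_j/2$. It remains to note that $\theta^j$ is a constant multiple of $\varepsilon_j^{1+2\tau}$. ∎

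For gradient iterations, the exponent is sharp for all values of $m$, $c$, and $p$.

**Theorem 4.2** *Let $m\ge1$, $1\le c\le p$, and $0<\kappa'<\kappa$. There exist $\Phi$ and $K$ satisfying (A), and positive numbers $\varepsilon_l\to0$, with the following property. For each $l$, some run of Algorithm 2.1 begins with at least $\varepsilon_l^{-\kappa'}$ gradient iterations, all at points of $K$ where $\|\varphi'\|>\varepsilon_l$. The same holds for Algorithm 3.1 with gradient steps as the safeguard.*

We first construct long lattice paths on which points that are far apart along the path are also well separated in space. We then make the gradient method follow them. In a *lattice path*, consecutive vertices are points of $\mathbb Z^c$ at distance $1$.

Fix an integer $R\ge2$, and put

$$d=\min\{c,m+1\},\qquad b=8R,\qquad \Lambda=2b^{m+1}.$$

Note that $m\kappa=d+m-1$.

**Lemma 4.1** *For every integer $l\ge0$, there is a lattice path $z_0,\dots,z_n$ in $[-b^l,b^l]^c$, from $-b^le_1$ to $b^le_1$, such that $R^{dl}\le n\le2b^{l(m+1)}$ and*

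$$|i-j|\le\Lambda\|z_i-z_j\|^{m+1}\quad\text{for all } i,j. \tag{4.1}$$

**Proof.** We start with an auxiliary path from $-Re_1$ to $Re_1$ in the first $d$ coordinates. Fix a lattice path that starts at $0$ and visits each point of $\{0,\dots,R-1\}^{d-1}$ once. Traverse it alternately forward and backward in the $2R-2$ layers with first coordinate $-R+1,\dots,R-2$, and then go straight to $Re_1$. Together with the initial edge from $-Re_1$, this gives a self-avoiding path with $N=(2R-2)R^{d-1}+2$ edges, so $R^d\le N\le2R^d$. Its inner vertices lie in $[-R+1,R-1]^c$.

We argue by induction on $l$. For $l=0$, take $-e_1,0,e_1$. Given the path of level $l$, put $s=b^l$ and dilate the auxiliary path by the factor $8s$. Around the midpoint of each long edge so obtained, take the cube of half-side $s$. Replace the part of the edge in this cube by a copy of the path of level $l$, placed by a lattice isometry.

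The new path lies in $[-b^{l+1},b^{l+1}]^c$ and has the required endpoints. Its length $n'=N(n+6s)$ satisfies

$$R^{d(l+1)}\le n'\le16R^ds^{m+1}\le\Lambda s^{m+1}=2b^{(l+1)(m+1)}.$$

In particular, (4.1) holds if $\|z_i-z_j\|\ge s$.

Suppose that $\|z_i-z_j\|<s$. Distinct cubes are at least $2s$ apart, each cube is at least $3s$ away from the other long edges, and nonconsecutive long edges are at least $8s$ apart. This leaves three cases.

- Both vertices belong to the same copy. Then the induction hypothesis applies.
- Neither vertex belongs to a copy. Then the path between them consists of one segment or two perpendicular segments, so $|i-j|\le2\|z_i-z_j\|$. This implies (4.1), since nonzero lattice distances are at least $1$.
- One vertex, say $z_i$, belongs to a copy, and $z_j$ lies outside the cube on the same long edge. The projection of $z_j$ onto the cube is an endpoint $z_t$ of the copy, so $\|z_i-z_t\|^2+\|z_t-z_j\|^2\le\|z_i-z_j\|^2$. Since $m+1\ge2$,
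$$|i-j|\le\Lambda\big(\|z_i-z_t\|^{m+1}+\|z_t-z_j\|^{m+1}\big)\le\Lambda\|z_i-z_j\|^{m+1}.$$

This completes the induction. ∎

**Lemma 4.2** *There is $M=M(c,m,R)$ such that, for every $l\ge0$ and $\eta\in(0,1/4]$, there is $F\in C^\infty(\mathbb R^c)$ with the following properties.*

*(i) It is supported in $[-4b^l,4b^l]^c$, and $\|F^{(j)}\|\le Mb^{l(m+1-j)}$ for $j=0,\dots,m+1$.*

*(ii) For some $y^0$, the sequence $y^{k+1}=y^k-\eta F'(y^k)$ satisfies $\|F'(y^k)\|>1/2$ for all $k\le R^{dl}/\eta$.*

**Proof.** In this proof, "bounded" means bounded independently of $l$ and $\eta$.

Take the path from Lemma 4.1. Let $P:\mathbb R\to\mathbb R^c$ be its piecewise affine parametrization with $P(i)=z_i$, continued affinely beyond both ends. Let $\gamma$ be the convolution of $P$ with a fixed even smooth probability density supported in $[-1/8,1/8]$. Define

$$g(s)=\frac{\gamma(s+\eta)-\gamma(s)}{\eta},\qquad A(s)=\int_0^s\langle g(t),\gamma'(t)\rangle\,dt.$$

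Then $|A'|\le1$, and $\gamma'$, $g$, $A'$ are bounded, together with their derivatives of each fixed order. We will construct $F$ so that

$$F'(\gamma(s))=-g(s)\quad\text{for all } s\in[0,n]. \tag{4.2}$$

*Local models.* The two edge directions at $z_i$ are equal or orthogonal. Hence there is a vector $\ell_i$, with $\|\ell_i\|\le\sqrt2$, whose inner product with each of them is $1$. Put $s_i(z)=i+\langle\ell_i,z-z_i\rangle$. Then $s_i(P(s))=s$ for $|s-i|\le1$, and therefore

$$s_i(\gamma(s))=s\quad\text{for } |s-i|\le7/8. \tag{4.3}$$

Define

$$F_i(z)=-A(s_i(z))-\big\langle g(s_i(z)),\ z-\gamma(s_i(z))\big\rangle.$$

On $z_i+[-1,1]^c$, the function $F_i+A(i)$ and its derivatives up to order $m+1$ are bounded. From (4.3) and $A'=\langle g,\gamma'\rangle$, we obtain

$$F_i(\gamma(s))=-A(s),\qquad F_i'(\gamma(s))=-g(s)\qquad\text{for } |s-i|\le7/8. \tag{4.4}$$

*A background function.* By Lemma 4.1 and $|A'|\le1$, Theorem 2.3 applies to the values $-b^{-l(m+1)}A(i)$ at the points $b^{-l}z_i$. Multiply the extension by a fixed smooth cutoff that equals $1$ on $[-2,2]^c$ and is supported in $[-3,3]^c$. Call the product $\psi$, and put $B_0(z)=b^{l(m+1)}\psi(b^{-l}z)$.

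The $m$-th derivative of $B_0$ has a bounded Lipschitz constant. At $z_i$, the function $B_0+A(i)$ and its derivatives up to order $m$ vanish. By Taylor's formula, they are bounded on $z_i+[-2,2]^c$.

Let $B$ be the convolution of $B_0$ with a fixed smooth probability density supported in $[-1,1]^c$. Then $B$ is smooth and satisfies (i) for a suitable $M$. Moreover, $B+A(i)$ and its derivatives up to order $m+1$ are bounded on $z_i+[-1,1]^c$.

*Gluing.* Fix a smooth function $\chi$, with compact support in $(-3/4,3/4)^c$, whose translates by $\mathbb Z^c$ sum to $1$. Put

$$F(z)=B(z)+\sum_{i=0}^n\chi(z-z_i)\big(F_i(z)-B(z)\big).$$

By (4.1), the points $z_i$ are distinct, so each $z$ lies in the supports of at most $2^c$ terms of the sum. These terms and their derivatives up to order $m+1$ are bounded. This proves (i).

Let $s\in[0,n]$. We claim that a lattice point $z$ with $\gamma(s)-z\in(-3/4,3/4)^c$ must be some $z_i$ with $|s-i|<3/4$. If $s$ is at distance at least $1/8$ from the integers, then $\gamma(s)=P(s)$ lies on an edge, and the claim is clear. Otherwise, $\gamma(s)$ is within $1/4$ of $z_i$ for the nearest integer $i$, and no other lattice point qualifies.

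Thus, near $\gamma(s)$, we have $F=\sum\chi(\cdot-z_i)F_i$ and $\sum\chi(\cdot-z_i)=1$, where both sums run over the indices with $|s-i|<3/4$. Together with (4.4), this proves (4.2).

By (4.2), the sequence in (ii) started at $\gamma(0)$ is $y^k=\gamma(k\eta)$ for $k\eta\le n$. If $i$ is an integer nearest to $s\in[0,n]$, then (4.3) applies at both $s$ and $s+\eta$, and gives $\langle\ell_i,g(s)\rangle=1$. Hence $\|g(s)\|\ge1/\sqrt2$. As $n\ge R^{dl}$, (ii) follows. ∎

**Proof of Theorem 4.2.** Choose $R$ so large that

$$\big(2(32R)^m\big)^{\kappa'}<R^{m\kappa}. \tag{4.5}$$

For $l\ge1$ and a constant $\eta_0\in(0,1/4]$ to be chosen, put

$$h_l=(32R)^{-l},\qquad \eta_l=\eta_02^{-l}h_l^{m-1},\qquad a_l=8\cdot4^{-l}e_1.$$

Let $F_l$ be given by Lemma 4.2 for $l$ and $\eta_l$, and define on $\mathbb R^c$

$$f_l(x)=\eta_lh_l^2\,F_l\!\left(\frac{x-a_l}{h_l}\right),\qquad f=\sum_{l\ge1}f_l.$$

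Since $h_lb^l=4^{-l}$, the support of $f_l$ lies in the cube of half-side $4\cdot4^{-l}$ centered at $a_l$. These cubes are disjoint and lie in $[-3,3]^c$. By (i),

$$\|f_l^{(j)}\|\le M\eta_02^{-l}(h_lb^l)^{m+1-j}\le M\eta_02^{-l},\qquad j=0,\dots,m+1.$$

Hence $f$ is of class $C^{m+1}$, and for small $\eta_0$ we have everywhere

$$|f|\le\tfrac12,\qquad \|f'\|<1/\max\{C,1\},\qquad \|f''\|\le2(1-\sigma). \tag{4.6}$$

Write $u=(x,\tilde x)\in\mathbb R^c\times\mathbb R^{p-c}$, and put

$$\Phi(u)=\Big(\sqrt{2(1+f(x))},\ 0,\dots,0,\ \tilde x\Big),\qquad K=[-3,3]^p,$$

with $c-1$ zero components. Then $\varphi(u)=1+f(x)+\|\tilde x\|^2/2$, so (A) holds.

The first component of $\Phi$ is at least $1$, so the right-hand side of (2.1) is at most $\max\{C,1\}$. On the other hand, the first row of (1.2) gives $\|f'(x)\|\,\|v\|\ge2(1+f(x))\ge1$. By (4.6), no Newton direction passes (2.1). If $\tilde x=0$, the last inequality in (4.6) shows that (2.3) holds with $\alpha=1$. Started with $\tilde x=0$, both algorithms therefore reduce to the iteration $x^{k+1}=x^k-f'(x^k)$.

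Start at $x^0=a_l+h_ly^0$, with $y^0$ from (ii). For all $k\le R^{dl}/\eta_l$, we then have $x^k=a_l+h_ly^k\in[-3,3]^c$ and $\|f'(x^k)\|>\varepsilon_l$, where

$$\varepsilon_l=\frac{\eta_lh_l}{2}=\frac{\eta_0}{2}\big(2(32R)^m\big)^{-l}.$$

The number of these iterations is at least

$$R^{dl}/\eta_l\ge R^{(d+m-1)l}=R^{m\kappa l}.$$

By (4.5), this exceeds $\varepsilon_l^{-\kappa'}$ for all large $l$. Discarding the remaining indices completes the proof. ∎
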